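# A Unique Energy-Optimal Offset and Sampling Interval for Event Densities with a Convex Logarithmic Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal that detects a random event by sampling spends energy on every sample and on the wait between the event and its detection. Moothedath, Champati and Gross proved that this penalty is convex in the sampling interval for exponential and Rayleigh event times. They left open the exact joint optimisation of the interval and an initial offset in the Rayleigh case. We solve the joint problem for every density that is positive exactly on a half-line and has a convex logarithmic derivative there. This includes Rayleigh laws, gamma laws of shape at least one, and left-truncated Gaussian and exponentially modified Gaussian laws. For offsets inside the half-line, the penalty has exactly one stationary point. It is the global minimum, and projected gradient descent converges to it geometrically. Joint convexity fails already for the Rayleigh law, and log-concavity of the density does not suffice for uniqueness. Without an offset, we show that the penalty of a Weibull or gamma law is convex for all costs exactly when the shape is at most two.

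## 1 Introduction

Edge-based feedback systems, such as wearable cognitive assistants, send samples of a process to a server until an event is detected. Frequent samples waste communication energy, while rare samples keep the terminal waiting after the event. A simple policy waits for an initial offset and then samples periodically. Although it has only two parameters, its cost is an infinite sum of non-convex terms. We study when a locally optimal choice of these parameters is globally optimal.

### 1.1 Related Works

The model is that of Moothedath, Champati and Gross [1]. They prove convexity of the periodic penalty when the time to event (TTE) is exponential or Rayleigh, and show that an offset is useless in the exponential case. For the Rayleigh law they leave joint convexity unresolved, restrict the offset to a multiple of the interval, and check near-optimality numerically. Their later work [2] treats unrestricted aperiodic schedules. Olguín Muñoz et al. [3] approximate such schedules and report that exponentially modified Gaussian laws fit measured task times.

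The same cost appears in reliability theory. Barlow, Hunter and Proschan [4] analyse optimal unrestricted inspection schedules for log-concave densities, and Kaio and Osaki [5] compare approximations to them. Results on unrestricted schedules do not settle the two-parameter problem, which can have many local minima for a log-concave density (Section 5.2).

Our overall strategy comes from scalar quantisation [6], [7]: show that the Hessian is positive definite at every stationary point, and then deduce uniqueness topologically. There, each grid point satisfies its own stationarity equation. Here two equations must control infinitely many sampling instants, and this is the new part of the proof. We know of no earlier uniqueness theorem for the joint problem beyond the exponential case.

### 1.2 Contributions

Our main result uses the following condition on the TTE density $f$.

> **(C)** For some $t_{\min}\ge0$, $f$ vanishes below $t_{\min}$ and is positive and differentiable on $(t_{\min},\infty)$, where the score $\psi=-f'/f$ is concave.

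- Under (C), and for all positive costs, the penalty has exactly one stationary point with offset above $t_{\min}$. It is the global minimum and can be computed by projected gradient descent (Proposition 2).
- Under (C), the optimal offset is at least $t_{\min}$ plus the optimal interval. Equality characterises shifted exponential laws.
- Without an offset, convexity for all costs extends to Weibull and gamma laws of shape at most two, and to no larger shape (Proposition 1).

Section 2 states the model. Sections 3 and 4 treat the problems without and with an offset. Section 5 gives examples, and Section 6 concludes.

## 2 System Model and Problem Statement

The TTE $\mathcal T>0$ has density $f$, distribution function $F$, survival function $\bar F=1-F$ and finite mean $\mu$. Samples are taken at times $\delta+kT$, $k=0,1,\dots$, where $\delta>0$ is the offset and $T>0$ is the sampling interval. The first sample at or after $\mathcal T$ detects the event. Let $\mathcal S$ count the samples up to and including this one. The wait is $\mathcal W=\delta+(\mathcal S-1)T-\mathcal T$.

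### 2.1 Problem Statement

For costs $\alpha,\beta>0$, the energy penalty is $\mathcal E=\alpha\mathbb E[\mathcal S]+\beta\mathbb E[\mathcal W]$. Put $c=\alpha/\beta$. Since $\mathbb E[\mathcal S]=1+\sum_{k\ge0}\bar F(\delta+kT)$, we have $\mathcal E=\beta(J+c-\mu)$, where
$$J(T,\delta)=\delta+(c+T)\sum_{k\ge0}\bar F(\delta+kT).\tag{1}$$
As in [1], problem $\mathcal P$ minimises $\mathcal E$ over $\delta\ge T>0$, and problem $\hat{\mathcal P}$ minimises it over $\delta=T>0$.

We write $x_+=\max(x,0)$ and $\chi(x)=(x/2)\coth(x/2)$, with $\chi(0)=1$. Recall that $1\le\chi(x)\le1+x^2/12$.

## 3 Convexity in the Problem $\hat{\mathcal P}$

We first examine how far the convexity result of [1] extends.

### 3.1 General TTE Distribution

**Lemma 1.** *If $\mathbb E[\mathcal T^{-2}]<\infty$, then $T\mapsto\mathcal E(T,T)$ is non-convex for every sufficiently small $c$.*

*Proof.* Otherwise, letting $c\to0$ along a sequence shows that $\mathbb E[\mathcal W]$ is convex in $T$. With $\{\cdot\}$ denoting the fractional part,
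$$\mathbb E[\mathcal W]-T/2=T\,h(1/T),\qquad h(x)=\mathbb E\big[\tfrac12-\{x\mathcal T\}\big].$$
We have $h(0+)=1/2$. The Riemann–Lebesgue lemma for bounded periodic functions of mean zero gives $h(\infty)=0$. A convex function that is $o(T)$ at zero is nonnegative, so $h\ge0$.

Direct integration gives
$$\int_0^\infty(\tfrac12-\{y\})e^{-sy}\,dy=\frac{\chi(s)-1}{s^2}.$$
Let $\Theta(s)$ be minus the derivative of the right side. That side is even and analytic at zero, so $\Theta(0+)=0$. Also, $\Theta$ is bounded on $(0,\infty)$. By Fubini's theorem and dominated convergence,
$$\int_0^\infty xh(x)e^{-sx}\,dx=\mathbb E\big[\mathcal T^{-2}\Theta(s/\mathcal T)\big]\longrightarrow0\quad\text{as }s\downarrow0.$$
But the left side is positive and increases as $s$ decreases. ∎

### 3.2 Weibull and Gamma Distributed TTE

**Proposition 1.** *For a Weibull or gamma TTE of shape $a>0$, $\mathcal E(T,T)$ is convex in $T$ for all $\alpha,\beta>0$ if and only if $a\le2$.*

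*Proof.* For $a>2$, Lemma 1 applies. Let $a\le2$ and take unit scale. Then $\bar F(\sqrt x)$ is completely monotone. Indeed, for the Weibull law it equals $\exp(-x^{a/2})$, and for the gamma law its negative derivative is proportional to $x^{a/2-1}e^{-\sqrt x}$. By Bernstein's theorem, $\bar F(t)$ is a mixture of functions $e^{-\lambda t^2}$ with $\lambda>0$.

The penalty is linear in the distribution, and it is convex for every Rayleigh law and all costs by [1, Proposition 2]. (The $k=0$ terms in Lemma 5 of the arXiv version of [1] should have half weight. This does not affect its convexity argument.) ∎

## 4 Solution to the Problem $\mathcal P$

Assume (C) throughout this section. Since $f$ is integrable, the concave function $\psi$ is nondecreasing and eventually positive. It is continuous and grows at most linearly. Thus $f$ is log-concave, and $f$, $f'$ and $\bar F$ decay at least exponentially. All series below converge absolutely, and $J$ is $C^2$ on
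$$D=\{(T,\delta):T>0,\ \delta>t_{\min}\}.$$

### 4.1 Stationary Policies

Fix $(T,\delta)\in D$. In Sections 4.1–4.4, the symbols $f,F,\psi$ refer to the normalised variable $X=(\mathcal T-\delta)/T$, whose score is also concave. For integers $k\ge0$, define
$$u=1+c/T>1,\qquad f_k=f(k),\qquad\psi_k=\psi(k),\qquad q_k=uf_k.$$
Let $p_0=F(0)$ and $p_k=F(k)-F(k-1)$ for $k\ge1$. Differentiating (1) gives
$$\partial_\delta J=\sum_{k\ge0}(p_k-q_k),\qquad\partial_TJ=\sum_{k\ge0}k(p_k-q_k).$$
A policy is therefore stationary exactly when $q$ is a probability distribution with the same mean as $p$. We denote this mean by $m$.

**Lemma 2.**

*(a) At a stationary point, $p_0\ge q_0$, and every finitely supported convex sequence $(\phi_k)_{k\ge0}$ satisfies*
$$\sum_k\phi_kq_k\le\sum_k\phi_kp_k.\tag{2}$$
*Moreover, $\delta\ge t_{\min}+T$, with equality if and only if $\mathcal T-t_{\min}$ is exponential.*

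*(b) If $\delta=t_{\min}+T$, $\partial_TJ+\partial_\delta J=0$ and $\partial_\delta J\ge0$, then the point is stationary.*

*Proof.* Write $\varepsilon_k=p_k-q_k$. The ratio
$$\frac{p_k}{f_k}=\int_0^1\exp\Big(\int_{k-s}^k\psi\Big)ds$$
is nondecreasing in $k\ge1$. For $k=0$ the formula holds with upper limit $(\delta-t_{\min})/T$. Hence $p_0/f_0\le p_1/f_1$ if $\delta\le t_{\min}+T$, strictly if $\delta<t_{\min}+T$.

(a) Since $\sum k\varepsilon_k=0$, there is $j\ge1$ with $\varepsilon_k\le0$ for $1\le k\le j$ and $\varepsilon_k\ge0$ for $k>j$. Thus
$$j\varepsilon_0=\sum_{k\ge1}(k-j)\varepsilon_k\ge0,$$
with equality only if $p=q$. Subtract from $\phi$ the affine sequence that agrees with it at $0$ and $j$. This leaves $\sum\phi_k\varepsilon_k$ unchanged and makes every term nonnegative, which proves (2).

We have shown $p_0/f_0\ge u\ge p_1/f_1$, so $\delta\ge t_{\min}+T$. Equality forces $\varepsilon_0=0$. Then $p_k/f_k$ is constant for $k\ge0$, and so $\psi$ is constant. Conversely, if $\psi$ is constant, the $\varepsilon_k$ with $k\ge1$ have a common sign and must vanish. Then $p_0/f_0=p_1/f_1$, which gives $\delta=t_{\min}+T$.

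(b) Now $p_k/f_k$ is nondecreasing for all $k\ge0$, and $\sum(k+1)\varepsilon_k=0$. Some $j\ge0$ therefore has $(k-j)\varepsilon_k\ge0$ for all $k$. Summing gives $-(j+1)\partial_\delta J\ge0$, so both derivatives vanish. ∎

### 4.2 The Second Variation

From here through Section 4.4, the policy is stationary. For real $\kappa$, put $v_k=k-\kappa$. The second derivative of $J$ in the direction $(1,-\kappa)$ is $Q(\kappa)/T$, where
$$Q(\kappa)=\sum_{k\ge0}\big(q_k\psi_kv_k^2-2f_kv_k\big).\tag{3}$$
Our aim is to prove $Q>0$. Set $d_0=-f_0$, and for $k\ge1$ define
$$\ell_k=\int_{k-1}^k\psi=\log\frac{f_{k-1}}{f_k},\qquad d_k=f_{k-1}-f_k,\qquad L_k=\frac{d_k}{\ell_k},\qquad\bar f_k=\frac{f_{k-1}+f_k}2.$$
Here $L_k$ is the logarithmic mean, equal to $f_k$ if $\ell_k=0$. With $\chi_k=\chi(\ell_k)$, we have $\bar f_k=\chi_kL_k$. Concavity of $\log f$ and of $\psi$ gives, respectively,
$$p_k\ge L_k,\qquad\psi_k\ge\tfrac12(\ell_k+\ell_{k+1})\qquad(k\ge1).\tag{4}$$

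Let $n\ge0$ be the number of negative terms of the nondecreasing sequence $(\ell_k)$, and put $g=\ell_1/2-\psi_0$. Finally, for $k\ge1$ let
$$z_k=v_k-\tfrac12,\qquad R_k=(\chi_k-1)z_k^2-\tfrac12\ell_kz_k+\tfrac14(\chi_k+1),$$
$$G_k=2v_kp_k-2z_k\bar f_k=p_k-2z_k(\bar f_k-p_k),\qquad U_k=ud_kR_k+G_k.$$

**Lemma 3.** *Always $R_k\ge-1/4$. If $\ell_k\ge0$ and $z_k\ge0$, then*
$$U_k\ge p_k-\big(\tfrac u4+\tfrac7{12}\big)d_k.\tag{5}$$
*If $-1\le\ell_k<0$ and $w=|\ell_k|z_k$, then*
$$R_k\le\tfrac1{12}w^2+\tfrac12w+\tfrac{25}{48}.\tag{6}$$
*If in addition $z_k\ge0$, then*
$$U_k\ge p_k-u|d_k|H(w),\qquad H(w):=\tfrac1{12}w^2+\tfrac23w+\tfrac{25}{48}.\tag{7}$$

*Proof.* We drop the index. If $\ell=0$, then $R=1/2$ and $U\ge p$ by (4). Otherwise,
$$\sinh^2\!\frac\ell2\,\Big[(\chi-1)(\chi+2)-\frac{\ell^2}4\Big]=\frac{\ell^2}4+\frac\ell4\sinh\ell-\cosh\ell+1=\sum_{j\ge2}\Big(\frac j2-1\Big)\frac{\ell^{2j}}{(2j)!}\ge0.$$
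Completing the square gives $R+\frac14\ge(\chi-1)(z-z^*)^2$, where $z^*=\ell/(4(\chi-1))$. Minimising over $z$ then gives
$$R-\frac{2z(\chi-1)}\ell\ge-\frac14-\frac12-\frac{\chi-1}{\ell^2}\ge-\frac56.$$
For $z\ge0$, (4) implies $G\ge p-2z(\chi-1)d/\ell$. Together with $(u-1)R\ge-(u-1)/4$, this proves (5). Inequalities (6) and (7) follow from $\chi-1\le\ell^2/12$ and the same bound on $G$. ∎

**Lemma 4.** *For every integer $N\ge n$,*
$$Q\ge\sum_{k=0}^N\big(q_k\psi_kv_k^2-d_kv_{k-1}v_k\big)-\tfrac12\ell_{N+1}q_Nv_N^2-\tfrac14f_N.\tag{8}$$
*Furthermore,*
$$Q\ge(1-g)q_0\kappa^2+q_0\kappa+u\sum_{k\ge1}d_kR_k+2(1-1/u)(m-\kappa),\tag{9}$$
$$Q\ge(1-g)q_0\kappa^2-(2p_0-q_0-f_0)\kappa+\tfrac12f_0+\sum_{k\ge1}U_k.\tag{10}$$

*Proof.* Summation by parts gives
$$2\sum_{k\ge0}f_kv_k=\sum_{k\ge0}d_kv_{k-1}v_k=-f_0\kappa(\kappa+1)+\sum_{k\ge1}d_kv_{k-1}v_k.\tag{11}$$
Expanding in $z_k$ shows that
$$C_k:=\tfrac12\ell_k\big(f_{k-1}v_{k-1}^2+f_kv_k^2\big)=d_k(v_{k-1}v_k+R_k).$$
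By (4), every $N\ge0$ satisfies
$$\sum_{k>N}q_k\psi_kv_k^2\ge u\sum_{k>N}C_k-\tfrac12\ell_{N+1}q_Nv_N^2.$$
For $k>n$, both $C_k$ and $d_k$ are nonnegative, so $uC_k-d_kv_{k-1}v_k\ge-d_k/4$. This proves (8).

Taking $N=0$ instead and using (11) gives (9), whose last term equals $2(u-1)\sum f_kv_k$. By stationarity, that term also equals $2\sum(p_k-f_k)v_k$. The identity
$$2\sum_{k\ge0}f_kv_k=2\sum_{k\ge1}\bar f_kz_k-f_0(\kappa+\tfrac12)$$
now turns (9) into (10). ∎

### 4.3 Offset at or beyond the Mode

**Lemma 5.** *If $\psi_0\ge0$, then $Q(\kappa)>0$ for all $\kappa$, and $Q(\kappa)\to\infty$ as $\kappa\to\infty$.*

*Proof.* By concavity, $\psi>0$ on $(0,\infty)$. Hence all $\ell_k$ are positive.

For $\kappa>1/2$, use (8) with $N=1$. Since $\psi_1\ge\ell_2/2$ and $0<d_1<f_0$,
$$Q\ge f_0\kappa(\kappa+1)-d_1\kappa(\kappa-1)-\tfrac14f_1\ge f_0(\kappa-\tfrac14).$$

For $\kappa\le1/2$, define $\nu_k=\frac12((k-1)q_{k-1}+kq_k)-kL_k$ for $k\ge1$. By stationarity and (4), $\sum\nu_k=m-\sum kL_k\ge0$. Also,
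$$0<1+\frac{\nu_k}{kL_k}=u\Big(1-\frac1{2k}\Big)\Big(\chi_k-\frac{\ell_k}{4k-2}\Big).$$
Since $\psi(x)/x$ is nonincreasing on $(0,\infty)$, we have $\ell_k/(k-\frac12)\ge\psi_k/k\ge\ell_{k+1}/(k+\frac12)$. Both brackets above are therefore positive and nondecreasing in $k$. Thus $\nu_k$ changes sign at most once, from negative to nonnegative, and all its tail sums are nonnegative. The sequence $(k-1-2\kappa)_+\ell_k$ is nonnegative and nondecreasing, so
$$\sum_{k\ge1}(k-1-2\kappa)_+\ell_k\nu_k\ge0.\tag{12}$$

In (3), replace $v_k^2$ by $v_k^2-\kappa^2=k(k-2\kappa)\ge0$ and apply (4). By (11), $2\sum f_kv_k=\sum_{k\ge1}d_kk(k-1-2\kappa)$. Collecting terms gives
$$Q\ge\sum_{k\ge1}(k-1-2\kappa)\ell_k\nu_k+\tfrac12\sum_{k\ge1}k\ell_kq_k.$$
The first sum differs from (12) only if $\kappa>0$, and then only by $-2\kappa\ell_1\nu_1\ge-\ell_1q_1/2$. Therefore $Q\ge\frac12\sum_{k\ge2}k\ell_kq_k>0$. ∎

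### 4.4 Offset before the Mode

Suppose now that $\psi_0<0$, and let $M>0$ be the zero of $\psi$. Samples before $M$ contribute negative curvature to (3). We first use stationarity to limit the rise of the density there. Write
$$\rho=f_0/p_0,\qquad\Delta=f_n-f_0,\qquad r=f_n/f_0=e^\tau,\qquad b_k=(-\psi_k)_+,$$
$$\varphi(b)=b-1+e^{-b},\qquad\Phi=\sum_{k\ge1}q_k\varphi(b_k),\qquad p_k^+=\mathbb P(k-1<X\le k,\ X>M).$$
For $1\le k\le n$, put $y_k=-\ell_k$ and $w_k=(k-\frac12)y_k$. Monotonicity of $\psi$ gives
$$k-1<M,\qquad0<y_k\le b_{k-1},\qquad w_k\le y_1+\dots+y_k\le\tau.$$

**Lemma 6.** *If $\psi_0<0$, the following hold.*

*(a) $b_0\le2g\le\rho\le1/u$. In particular, $1-g\ge1/2$ and $-\psi\le1$ on $[0,\infty)$.*

*(b) $p_0\le1/2$, $\sum_{k\ge1}p_k^+\ge1/2$ and $m\ge n$.*

*(c) $\Delta+f_0/2\le\rho/4$, or equivalently $r-\frac12\le1/(4p_0)$.*

*(d) $\Phi\le p_0-q_0$ and $\Phi+b_0q_0\le f_0$. Moreover,*
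$$u\sum_{k=2}^n|d_k|y_k\le4\Phi,\qquad u\sum_{k=1}^n|d_k|y_k^2\le3q_0.$$

*(e) For $1\le k\le n$,*
$$p_k-u|d_k|H(w_k)\ge p_k^+,\qquad p_k\le2f_{k-1},\qquad p_k^+\le f_{k-1}.$$

*Proof.* (a) Take a supporting line $\psi(x)\le\psi_0+\gamma x$. Integrating over $[0,1]$ gives $\gamma\ge2(\ell_1-\psi_0)\ge0$. Since $f\le f_0$ on the negative axis and $f_0\le p_0$,
$$\int_{x<0}|x|f(x)\,dx\ge\frac{p_0^2}{2f_0}\ge\frac{p_0}2.$$
Integrating $f'=-\psi f$ over the negative part of the support yields
$$f_0\ge p_0(b_0+\gamma/2)\ge p_0(\ell_1-2\psi_0)=2gp_0.$$
Finally, $\ell_1\ge\psi_0$ gives $2g\ge b_0$, and $p_0\ge q_0$ gives $\rho\le1/u$.

(b) Concavity gives $\psi(M+t)+\psi(M-t)\le0$ whenever both are defined. Hence $f(M+t)\ge f(M-t)$ for $t\ge0$, and $F(M)\le1/2$. This proves the first two claims.

If $n\ge1$, concavity likewise gives
$$\psi(n+t)+\psi(n-1-t)\le\psi_n+\psi_{n-1}\le2\ell_n<0.$$
As $f_n>f_{n-1}$, it follows that $f(n+t)\ge f(n-1-t)$ for $t\ge0$. Thus
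$$m-n\ge\mathbb E\lceil X\rceil-n=\sum_{j\ge1}\big(\bar F(n+j-1)-F(n-j)\big)\ge0.$$

(c) On $[0,M]$, $f$ increases and $-\psi(x)\le b_0(1-x/M)$. Chebyshev's integral inequality gives
$$\Delta\le\int_0^M(-\psi)f\le\frac{b_0}2\int_0^Mf\le\frac\rho2\Big(\frac12-p_0\Big)=\frac\rho4-\frac{f_0}2.$$

(d) For $k\ge1$ with $b_k>0$, we have $f(k-s)\le f_ke^{-b_ks}$. Hence $b_kp_k\le q_k(1-e^{-b_k})$. Applying (2) to the convex sequence $(b_k)$ gives
$$\Phi\le\sum_{k\ge1}b_k(q_k-p_k)\le b_0(p_0-q_0).$$
The first two claims now follow from (a).

Let $j\ge0$ and $b=b_j>0$. For $i\le j$ we have $b_i\ge b$ and $q_i\ge q_0e^{ib}$. Also, $\chi(b)\ge1$ is equivalent to $\varphi(b)\ge\frac b2(1-e^{-b})$. Dividing $\Phi+b_0q_0\le f_0$ by $q_0$ therefore gives
$$\frac1u\ge b+\varphi(b)\frac{e^{jb}-1}{1-e^{-b}}\ge\frac b2\big(1+e^{jb}\big).\tag{13}$$
In particular, $b_j\le3/4$ for $j\ge1$.

For $0\le y\le3/4$, we have $e^y-1\le3y/2$ and $\varphi(y)\ge y^2/2-y^3/6\ge3y^2/8$. Thus, for $2\le k\le n$,
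$$u|d_k|y_k=q_{k-1}(e^{y_k}-1)y_k\le4q_{k-1}\varphi(b_{k-1}).$$
Summing gives the third claim. The fourth follows from
$$u\sum_{k=1}^n|d_k|y_k^2\le(e-1)b_0q_0+3\Phi\le3q_0.$$

(e) Put $b=b_{k-1}$ and $t=(k-1)b$, so that $w_k\le t+\frac12$. Then
$$H(w_k)\le\frac{t^2}{12}+\frac{3t}4+\frac78\le1+\frac t2+\frac{t^2}4\le\frac{1+e^t}2\le\frac1{ub}.$$
The gap in the second inequality is $(t-\frac34)^2/6+\frac1{32}$, and the last inequality is (13). Since
$$|d_k|\le\int_{k-1}^{\min(k,M)}(-\psi)f\le b\,(p_k-p_k^+),$$
the first claim follows.

By (a), $f(k-1+s)\le e^sf_{k-1}$ for $s\ge0$, so $p_k\le(e-1)f_{k-1}$. If $M\ge k$, then $p_k^+=0$. Otherwise $s=M-k+1$ lies in $(0,1)$, and $p_k^+\le(1-s)f(M)\le(1-s)e^sf_{k-1}\le f_{k-1}$. ∎

**Lemma 7.** *If $\psi_0<0$, then $Q(\kappa)>0$ for all $\kappa$, and $Q(\kappa)\to\infty$ as $\kappa\to\infty$.*

*Proof.* The letters (a)–(e) refer to Lemma 6. Put $\kappa_1=\max(n,1/2)$.

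**Case 1: $\kappa\ge\kappa_1$.** Define $a_k=b_k$ for $k<n$, $a_n=(\ell_{n+1}/2-\psi_n)_+$, and $a_k=0$ for $k>n$. This sequence is convex. At $1\le k<n$, this follows from concavity of $\psi$ and $a_n\ge-\psi_n$. At $k=n\ge1$, (4) gives $2a_n\le y_n\le a_{n-1}$. Beyond $n$ it is immediate.

Both $a_k$ and $(\kappa-k)_+^2$ are nonnegative, nonincreasing and convex. Their product, which equals $a_kv_k^2$, is therefore convex. By (2),
$$\sum_ka_kv_k^2q_k\le\sum_ka_kv_k^2p_k.$$

Next, $a_kp_k\le-d_k$ for $0\le k\le n$. For $k=0$ this is (a). For $1\le k<n$ it follows from $-d_k=\int_{k-1}^k(-\psi)f$. For $k=n\ge1$, (e) gives $a_np_n\le y_nf_{n-1}\le-d_n$.

Inequality (8) with $N=n$ now yields
$$Q\ge\sum_{k=0}^n(-d_k)(\kappa-k)-\tfrac14f_n=\sum_{k=0}^{n-1}f_k+(\kappa-n-\tfrac14)f_n.$$
For $n=0$ this is positive because $\kappa\ge1/2$. For $n\ge1$ it is positive because $f_{n-1}\ge f_n/e$. It also tends to infinity with $\kappa$.

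**Case 2: $1/(4p_0)<\kappa<\kappa_1$.** By (b), $\kappa>1/2$, so $\kappa<n\le m$. We may thus drop the last term of (9). For $k>n$, use $R_k\ge-1/4$. For $k\le n$, we have $-\kappa\le z_k\le k-\frac12$, so (6) gives
$$R_k\le\frac{y_k^2\kappa^2}{12}+\frac{\tau^2}{12}+\frac\tau2+\frac{25}{48}.$$
By (a) and (d),
$$\frac Q{q_0}\ge\frac{\kappa^2}4+\kappa-\frac r4-(r-1)\Big(\frac{\tau^2}{12}+\frac\tau2+\frac{25}{48}\Big).$$
Using first $\kappa\ge r-\frac12$ from (c), and then $r-1\ge\tau+\tau^2/2$, we get
$$\frac Q{q_0}\ge\frac5{16}+(r-1)\Big(\frac{r-1}4+\frac{23}{48}-\frac\tau2-\frac{\tau^2}{12}\Big)\ge\frac5{16}+(r-1)\frac{2(\tau-3)^2+5}{48}>0.$$

In the two remaining cases, $z_k\ge0$ for all $k>n$. Hence (5) gives
$$\sum_{k>n}U_k\ge\sum_{k>n}p_k^+-\big(\tfrac u4+\tfrac7{12}\big)f_n.\tag{14}$$

**Case 3: $0\le\kappa<\kappa_1$ and $\kappa\le1/(4p_0)$.** Let $1\le k\le n$. If $z_k\ge0$, then $U_k\ge p_k^+$ by (7) and (e). If $z_k<0$, then (6) gives
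$$ud_kR_k\ge-u|d_k|\big(\tfrac1{12}y_k^2\kappa^2+\tfrac{25}{48}\big).$$

It remains to bound $G_k$ when $z_k<0$. With $j=\lfloor\kappa\rfloor$, these indices are $1,\dots,j$ and possibly $j+1$. For $1\le k\le j$ we have $k\le n-1<M$. Thus $p_k^+=0$, $p_k\le f_k$ and $v_k\le0$, so
$$G_k\ge2v_kf_k-2z_k\bar f_k=(v_k+\tfrac12)f_k-(v_{k-1}+\tfrac12)f_{k-1}.$$
These lower bounds sum to $(j-\kappa+\frac12)(f_j-f_0)+jf_0\ge-\Delta/2$. If $k=j+1$ has $z_k<0$, then $G_k$ is a convex combination of $p_k$ and $\bar f_k$. In that case $G_k\ge L_k\ge f_{k-1}\ge p_k^+$ by (4) and (e).

Combining these bounds with (14), (b) and (d) gives
$$\sum_{k\ge1}U_k\ge\frac12-\frac{q_0\kappa^2}4-\Big(\frac{25u}{48}+\frac12\Big)\Delta-\Big(\frac u4+\frac7{12}\Big)(f_0+\Delta).$$
Since $2p_0-q_0-f_0\ge0$, the bound on $\kappa$ and (c) give
$$(2p_0-q_0-f_0)\kappa\le\frac12-\frac{(u+1)\rho}4\le\frac12-(u+1)\Big(\Delta+\frac{f_0}2\Big).$$
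Substituting both into (10) and using $1-g\ge1/2$ yields
$$Q\ge\frac{11u-4}{48}\Delta+\frac{3u+5}{12}f_0>0.$$

**Case 4: $\kappa=-s<0$.** For $k\le n$ we have $y_kz_k=w_k+sy_k$. Expanding $H$ in (7) and using (d) and (e) gives
$$\sum_{k=1}^nU_k\ge\sum_{k=1}^np_k^+-s\Gamma-\frac{q_0s^2}4,\qquad\Gamma=\frac u6\sum_{k=1}^n|d_k|y_k(w_k+4).$$
Since $y_1\le\min(1,\tau)$, the first term of $\Gamma$, if present, is at most
$$\tfrac34(e^{y_1}-1)b_0q_0\le\tfrac43y_1b_0q_0\le\tfrac23(1+\tau)b_0q_0.$$
The other terms sum to at most $\frac23(\tau+4)\Phi$ by (d). Using (d) again,
$$\Gamma\le\tfrac23(1+\tau)(b_0q_0+\Phi)+2\Phi\le\tfrac23(1+\tau)q_0+2(p_0-q_0).$$
As $2p_0-q_0-f_0\ge2(p_0-q_0)$, inequalities (10) and (14), with (a) and (b), give
$$Q\ge q_0\Big(\frac{s^2}4-\frac23(1+\tau)s\Big)+\frac{f_0}2+\frac12-\Big(\frac u4+\frac7{12}\Big)f_n.$$
By (c), $q_0\le p_0\le1/(4e^\tau-2)\le1/(2(1+\tau)^2)$. The first term is therefore at least $-\frac49(1+\tau)^2q_0\ge-\frac29$. Moreover, $f_n\le\rho/4+f_0/2$, $u\rho\le1$ and $q_0\le1/2$, so
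$$\Big(\frac u4+\frac7{12}\Big)f_n\le\frac1{16}+\frac7{48}+\frac{q_0}8+\frac{7f_0}{24}\le\frac{13}{48}+\frac{f_0}2.$$
Hence $Q\ge\frac12-\frac29-\frac{13}{48}=\frac1{144}>0$. ∎

### 4.5 The Optimal Policy

We return to the original time scale. Let $\Omega=\{(T,\delta):T>0,\ \delta\ge t_{\min}+T\}$.

> **Algorithm 1 (projected gradient descent).**
>
> 1. Choose any $x_0\in\Omega$ and any $\Lambda\ge J(x_0)$.
> 2. Set $T_-=(c/\Lambda)\int_\Lambda^\infty\bar F$. Let $\mathcal K$ be the triangle $\{T\ge T_-,\ t_{\min}+T\le\delta\le\Lambda\}$.
> 3. Choose $\eta>0$ with $\eta\max_{\mathcal K}\|\nabla^2J\|\le1$.
> 4. Iterate $x_{i+1}=\Psi(x_i)$, where $\Psi(x)$ is the Euclidean projection of $x-\eta\nabla J(x)$ onto $\mathcal K$.

**Proposition 2 (main result).** *Assume (C), and let $\alpha,\beta>0$.*

1. *The penalty $\mathcal E$ has exactly one stationary point $(T^*,\delta^*)$ in $D$. The Hessian there is positive definite, and this point is the unique minimiser of $\mathcal E$ over all $T,\delta>0$.*
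2. *We have $\delta^*\ge t_{\min}+T^*$, so this point solves $\mathcal P$. Equality holds if and only if $\mathcal T-t_{\min}$ is exponential.*
3. *From every $x_0\in\Omega$, Algorithm 1 converges geometrically to $(T^*,\delta^*)$. The constants may depend on the distribution, the costs and the choices made in the algorithm.*

*Proof.* At any stationary point, Lemmas 5 and 7 show that the polynomial $Q$, of degree at most two, is positive on $\mathbb R$ and unbounded. Its quadratic coefficient $T\partial_\delta^2J$ is therefore positive. Thus the Hessian is positive definite.

By (1), for $\delta\ge0$,
$$J(T,\delta)>\max\Big\{\delta,\ T\bar F(\delta),\ \frac cT\int_\delta^\infty\bar F\Big\}.\tag{15}$$
The continuous function $J$ thus has compact sublevel sets in $\{T>0,\ \delta\ge0\}$ and attains its minimum. If $\delta\le t_{\min}$, then $J(T,\delta)=c+J(T,\delta+T)$. Every minimiser therefore lies in $D$ and is stationary. By Lemma 2(a), all stationary points in $D$ lie in $\Omega$.

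Now consider Algorithm 1, and let $\Sigma=\{x\in\Omega:J(x)\le\Lambda\}$. By (15), this compact set lies in $\mathcal K$ and avoids the sides $T=T_-$ and $\delta=\Lambda$. The choice of $\eta$ gives the standard descent inequality
$$J(\Psi(x))\le J(x)-\frac{\|\Psi(x)-x\|^2}{2\eta}.$$
So $\Psi$ maps $\Sigma$ into itself, and every limit point of an orbit in $\Sigma$ is a fixed point. A fixed point in the interior of $\mathcal K$ is stationary. A fixed point of $\Sigma$ on the side $\delta=t_{\min}+T$ satisfies the hypotheses of Lemma 2(b), so it too is stationary.

Near a stationary point, the Hessian on $\mathcal K$ has eigenvalues in $[\lambda,1/\eta]$ for some $\lambda>0$. Projection is nonexpansive, so $\Psi$ is a contraction there. Consequently every orbit in $\Sigma$ converges geometrically to a stationary point. By continuity of $\Psi$, the basins of attraction partition $\Sigma$ into relatively open sets.

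Given two stationary points, choose $\Lambda$ so large that $\Sigma$ contains the segment joining them. The segment is connected, so it lies in one basin, and the two points coincide. This proves parts 1 and 3. Part 2 is Lemma 2(a). ∎

## 5 Examples

### 5.1 Distributions Covered

Condition (C) is preserved by rescaling time, by adding a fixed delay, and by conditioning the TTE to exceed a threshold. The table lists examples at unit scale. The last two laws are conditioned to exceed $t_{\min}$.

| TTE distribution | Score $\psi(t)$ |
|---|---|
| Weibull of shape $1\le a\le2$, including exponential and Rayleigh | $at^{a-1}-(a-1)/t$ |
| Gamma of shape $a\ge1$ | $1-(a-1)/t$ |
| Chi with $a\ge1$ degrees of freedom | $t-(a-1)/t$ |
| Gaussian | $t-\theta$ |
| Exponentially modified Gaussian | $\lambda-h_{\mathcal N}(\theta-t)$ |

Here $\theta\in\mathbb R$, $\lambda>0$, and $h_{\mathcal N}$ is the standard normal hazard rate, which is convex by Sampford's inequality [8].

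### 5.2 Convexity and the Role of the Assumptions

**The Rayleigh penalty is never jointly convex.** Fix $c>0$, and suppose that $J$ is convex on $\{\delta\ge T>0\}$. With $B(\delta)=\int_\delta^\infty\bar F$, the limit
$$\lim_{s\downarrow0}sJ(sT,\delta)=cB(\delta)/T$$
would then be convex on $(0,\infty)^2$. Its Hessian determinant has the sign of $2Bf-\bar F^2$, which tends to $-1$ as $\delta\downarrow0$. The joint convexity left unresolved in [1] is therefore false for all costs.

**Uniqueness can fail without the offset.** Take a gamma TTE with mean one and shape $a\to\infty$. Whenever $1/T$ is not an integer,
$$J(T,T)\longrightarrow(c+T)\lceil1/T\rceil-c.$$
This limit jumps down at each $T=1/j$ and increases between jumps. Choose $T'<1/j<T''<T'''$ close to $1/j$, so that the limit is smallest at $T''$. For large $a$, $J(T,T)$ then has a local minimum in $(T',T''')$. Thus $\hat{\mathcal P}$ can have arbitrarily many local minima, while the joint penalty for the same law has a single stationary point.

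**Log-concavity cannot replace (C).** First let $\mathcal T$ be uniform on $(0,1)$. Fix an integer $j\ge1$ with $j(j+1)c<2$, and write $\delta=1-jT+s$. For $\delta>0$ and $|s|<T$,
$$J=1-jT+\tfrac12j(j+1)T(c+T)+s\big(1-j(c+T)\big)+(c+T)(-s)_+.$$
The part independent of $s$ is strictly minimised at $T=1/(j+1)-c/2>0$. There $j(c+T)<1<(j+1)(c+T)$, so $s=0$ gives a strict local minimum, with $\delta>T$. The number of admissible $j$ is unbounded as $c\downarrow0$.

The densities proportional to $e^{-t^a}$, $a\ge1$, are smooth, positive and log-concave on $(0,\infty)$. As $a\to\infty$, their functions $J$ converge locally uniformly to that of the uniform law. For large $a$, they therefore have a local minimum near each of these points.

## 6 Conclusion and Future Scope

For TTE densities satisfying (C), the joint choice of offset and sampling interval has a unique optimum, and projected gradient descent finds it. This settles the Rayleigh problem of [1] without restricting the offset to multiples of the interval. It also covers left-truncated exponentially modified Gaussian task times. The proof uses curvature only at stationary policies, so it applies where convexity fails.

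Condition (C) is sufficient, and we do not claim that it is necessary. Our argument does not decide uniqueness in $\mathcal P$ for Weibull laws of shape above two. Policies with several free sampling instants followed by a periodic tail are another natural next case.
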